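\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\wP}{\widetilde P}
\newcommand{\F}{\mathcal F}

\title{The Exact Worst-Case Error of Sampling with Learned Conditionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semi-amortized Bayesian inference runs a Gibbs-type sampler in which some conditionals are replaced by uncorrected neural approximations. If their posterior-averaged KL error is $D$, the known bound on the total variation error after $t$ sweeps is $\sqrt{tD/2}$. We determine the true worst case, including constants. Over exact samplers with a given $L^2$ contraction factor, it is asymptotic to $\max\{\sqrt{D\tau/2},\,1-e^{-tD}\}$ as $D\to0$ and $t\to\infty$ at any relative rate, where $\tau$ is an explicit autocorrelation time. The error therefore stays on a plateau for about $\sqrt{\tau/(2D)}$ sweeps and then grows linearly until it saturates. The unmodified sampler attains the plateau from a warm start, and no procedure using the same conditionals has a smaller leading constant. For fields on a $d$-dimensional grid with error $\delta$ per block, the worst-case error of a local marginal has order $\min\{1,\sqrt\delta+\delta t^{d+1}\}$, however many blocks there are. The upper bounds start from a pointwise inequality for the sampler's density that holds for any perturbation of a stationary Markov chain with finite average KL error.
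\end{abstract}

\section{INTRODUCTION}

When a full conditional is intractable but its part of the model can be simulated, one can learn the conditional and use it directly inside a Gibbs sampler \citep{rodrigues}. \citet{sabi} develop this idea into semi-amortized Bayesian inference (SABI) and apply it to models with tens of thousands of parameters. Since the learned draws are never corrected, the resulting samples are biased.

However, training controls the error of a learned update only on average, whereas classical perturbation theory needs control at every state. Let $\Pi$ be the posterior, $\wP$ one approximate sweep, and $D$ a bound on the conditional KL error averaged under $\Pi$. Proposition~1 of \citet{sabi} gives
\begin{equation}
\KL(\Pi\,\|\,\Pi\wP^t)\le tD,
\qquad
\Delta_t:=\|\Pi-\Pi\wP^t\|_{\TV}\le\min\{1,\sqrt{tD/2}\}.
\label{eq:old}
\end{equation}
Their Proposition~2 shows that the stationary error can be close to one for arbitrarily small $D$, even if the exact sampler mixes rapidly. These results leave open whether mixing helps at the run lengths used in practice. For diffusion samplers, \citet{gmrr} recently showed that it does, and they posed the extension to general Markov chains as an open problem.

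We give such an extension for chains with an invariant target, and then identify the worst case exactly to leading order:
\begin{equation}
\sup\Delta_t=(1+o(1))\max\Big\{\sqrt{D\tau/2},\;1-e^{-tD}\Big\}.
\label{eq:law}
\end{equation}
In a two-level hierarchical model, $\tau=1/(1-\lambda^2)$, where $\lambda$ bounds the maximal correlation between local and global parameters. The total variation bound in~\eqref{eq:old} thus has the wrong order throughout $\tau\ll t\ll1/D$. At $t\asymp D^{-1/2}$ it gives $D^{1/4}$, while the truth is $D^{1/2}$. For a small tolerance $\epsilon\gg\sqrt{D\tau}$, the number of safe sweeps rises from $2\epsilon^2/D$ to about $\epsilon/D$.

We also replace the posterior initialization in~\eqref{eq:old} by a warm start and show that the sampler is then asymptotically minimax, with the exact constant. Finally, we give a sharp bound for local marginals of spatial models, which remains informative when $D$ is large.

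\section{SEMI-AMORTIZED SAMPLING}

\subsection{Sweeps and Conditional Error}
Let $\Pi$ be a distribution on a standard Borel space. An exact sweep is a product $P=P_1\cdots P_{N+M}$ of Markov kernels that each preserve $\Pi$. The implemented sweep is $\wP=\wP_1\cdots\wP_{N+M}$. Its first $N$ kernels are learned and arbitrary. Its last $M$ are conventional, with $\wP_i=P_i$. We assume throughout that
\begin{equation}
D_y:=\sum_{i=1}^N\E_\Pi[\kappa_i(u)]\le D<\infty,
\qquad
\kappa_i(u)=\KL\{P_i(u,\cdot)\,\|\,\wP_i(u,\cdot)\}.
\end{equation}
In SABI the state is $u=(\theta,\vartheta)$. For $i\le N$, the kernel $P_i$ draws $\theta_i$ from its full conditional and $\wP_i$ draws it from an estimator $q_i$, so $D_y$ is the quantity of \citet{sabi}. The case $N=1$, $M=0$ is an arbitrary perturbation of an arbitrary stationary Markov chain. We use $\|\nu-\nu'\|_{\TV}=\sup_E|\nu(E)-\nu'(E)|$.

\subsection{Sensitivity of the Exact Sampler}
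Write $\|\cdot\|$ for the $L^2$ norm and $\bar f=f-\Pi f$. Mixing is measured by
\[
\beta_k=\sup\{\|P^k\bar f\|:\|\bar f\|\le1\},
\]
which satisfies $\beta_{j+k}\le\beta_j\beta_k$ and $\beta_k\le1$. Reversibility is not required. Split the sweep as $P=QC$, where $Q=P_1\cdots P_N$ and $C$ is the product of the conventional kernels. Define
\begin{equation}
h_t=\sum_{k=0}^{t-1}P^k\bar f,\qquad
V_t(f)=\|Ch_t\|^2-\|Ph_t\|^2,\qquad
\tau_t=\sup_{\|\bar f\|\le1}V_t(f).
\end{equation}
Here $h_t$ is a truncated solution of the Poisson equation, and $V_t(f)$ is the part of its one-sweep variance generated by the first $N$ updates. None of these quantities depends on the learned kernels.

We call a sampler \emph{two-level} if $\theta_1,\ldots,\theta_N$ are conditionally independent given $\vartheta$, and $\vartheta$ is drawn from its full conditional. Then $Q=\E_\Pi[\,\cdot\mid\vartheta]$ and $C=\E_\Pi[\,\cdot\mid\theta]$, and $\beta_1$ is the maximal correlation between $\theta$ and $\vartheta$ \citep[cf.][]{liu}.

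\begin{proposition}[Sensitivity and mixing]
\label{prop:tau}
For all $t\ge1$, $\tau_t\le t$. If $\beta_m<1$, then $\tau_t\le m(1+\beta_m)/(1-\beta_m)$. For a two-level sampler with $\beta_1<1$, $\tau_t\le1/(1-\beta_1^2)$.
\end{proposition}

\section{ACCURACY OF THE SAMPLER}
We begin with a non-asymptotic bound that needs no mixing assumption and sharpen it to the exact law~\eqref{eq:law}. We then treat warm starts and local marginals. The extremal examples are in Section~\ref{sec:examples}, and all other arguments are in Appendix~\ref{app:proofs}.

\subsection{Finite-Sweep Error}
Let $\pi_t$ be the density with respect to $\Pi$ of the absolutely continuous part of $\Pi\wP^t$.

\begin{proposition}[Pointwise finite-sweep bound]
\label{prop:density}
For every $t\ge1$ there are functions $\psi_t$ and $\chi_t\ge0$ such that
\begin{equation}
\log\pi_t\ge\psi_t-\chi_t\quad\Pi\text{-a.e.},\qquad
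\Pi\psi_t=0,\qquad \|\psi_t\|^2\le2D\tau_t,\qquad \Pi\chi_t\le tD.
\label{eq:pointwise}
\end{equation}
Moreover, for every measurable $f$ with values in $[0,1]$,
\begin{align}
\Delta_t&\le1-\exp\Big(-tD-\sqrt{D\tau_t/2}\Big),
\label{eq:tv}\\
|\Pi\wP^tf-\Pi f|&\le\sqrt{2DV_t(f)}+tD.
\label{eq:obs}
\end{align}
\end{proposition}

Integrating~\eqref{eq:pointwise} gives $\KL(\Pi\,\|\,\Pi\wP^t)=-\Pi\log\pi_t\le tD$, so the proposition implies both parts of~\eqref{eq:old}. It also separates two effects. The term $\psi_t$ is of order $\sqrt D$ and does not accumulate if the exact sampler mixes. The term $\chi_t$ can accumulate, but only at rate $D$.

For example, take a two-level model with $\beta_1^2=1/2$ and $D=10^{-6}$. Equation~\eqref{eq:old} guarantees error at most $0.01$ for 200 sweeps. Equation~\eqref{eq:tv} guarantees it for 9,000.

\subsection{The Exact Worst Case}
Equation~\eqref{eq:tv} charges the whole error $D$ to each effect. In fact, the error spent on one is unavailable for the other, and the sum can be replaced by a maximum. When $\beta_m\le1/2$ and $0<D\le1/2$, put
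\[
w=m\lceil\log_2(1/D)\rceil,\qquad\text{so that }\beta_w\le D.
\]

\begin{proposition}[Maximum of the two errors]
\label{prop:max}
There is an absolute constant $c$ such that, if $\beta_m\le1/2$ and $0<D\le1/2$, then for every $t\ge1$,
\begin{equation}
\Delta_t\le\max\Big\{\sqrt{D\tau_t/2},\;1-e^{-tD}\Big\}
+c\,w^2D^{1/20}\big(\sqrt D+1-e^{-tD}\big).
\label{eq:max}
\end{equation}
\end{proposition}

For fixed $m$, the factor $w^2D^{1/20}$ vanishes as $D\to0$. To show that the leading term cannot be improved, fix $\lambda\in(0,1)$ and one of the following classes, with its associated value of $\tau$:
\begin{equation}
\begin{aligned}
&\text{all exact samplers with }\beta_1\le\lambda:&\tau&=\frac{1+\lambda}{1-\lambda};\\
&\text{all two-level samplers with }\beta_1\le\lambda:&\tau&=\frac1{1-\lambda^2}.
\end{aligned}
\label{eq:classes}
\end{equation}
In either class we take $m$ to be the least integer with $\lambda^m\le1/2$. Let $\mathcal W(t,D)$ be the supremum of $\Delta_t$ over the class and over all learned updates with $D_y\le D$.

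\begin{proposition}[Worst-case finite-sweep error]
\label{prop:law}
For either class, as $D\to0$ and $t\to\infty$ at any relative rate,
\begin{equation}
\mathcal W(t,D)=(1+o(1))\max\Big\{\sqrt{D\tau/2},\;1-e^{-tD}\Big\}.
\end{equation}
For every $t\ge1$ and $D>0$, the corresponding supremum of $\KL(\Pi\,\|\,\Pi\wP^t)$ equals $tD$.
\end{proposition}

To leading order, the worst-case error is therefore constant in $t$ from an initial transient until
\[
t_*=\sqrt{\tau/(2D)}.
\]
Beyond $t_*$ it no longer depends on the mixing rate. The last statement shows that mixing cannot improve the KL bound in~\eqref{eq:old}, so the improvement could not have come from a better KL bound followed by Pinsker's inequality.

\subsection{Warm Starts and Stationary Accuracy}
A chain cannot be initialized from $\Pi$ in practice. We next allow any initial law $\nu\le K\Pi$.

\begin{proposition}[Warm starts and minimax accuracy]
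\label{prop:warm}
If $\nu\le K\Pi$, then for all integers $j\ge1$ and $t\ge2j$,
\begin{equation}
\|\nu\wP^t-\Pi\wP^t\|_{\TV}\le4KjD+2K\beta_j.
\label{eq:forget}
\end{equation}
Fix $K>1$ and a class in~\eqref{eq:classes}. As $D\to0$, uniformly over the class, the learned updates, $\nu\le K\Pi$, and $2w\le t\le t_*$,
\begin{equation}
\|\nu\wP^t-\Pi\|_{\TV}\le(1+o(1))\sqrt{D\tau/2}.
\label{eq:plateau}
\end{equation}
Conversely, every procedure whose output law depends on the model only through $\nu$ and the implemented kernels $\wP_i$ has worst-case error at least $(1-o(1))\sqrt{D\tau/2}$.
\end{proposition}

Thus $O(\log(1/D))$ warm-up sweeps suffice, although the approximate chain need not mix. By convexity, \eqref{eq:plateau} also holds for a uniformly chosen retained draw from any number of chains stopped by sweep $t_*$. Reordering, restarting, or reconciling the learned conditionals cannot lower the worst-case constant.

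The bounds also control the stationary law $\widetilde\Pi$ when the approximate sampler mixes. Suppose any two rows of $\wP^T$ are within total variation distance $\gamma<1$. Then $\|\widetilde\Pi-\Pi\|_{\TV}\le\Delta_T+\gamma\|\widetilde\Pi-\Pi\|_{\TV}$, and so
\begin{equation}
\|\widetilde\Pi-\Pi\|_{\TV}\le\frac{\sqrt{D\tau_T/2}+TD}{1-\gamma}.
\end{equation}
For bounded $\tau_T$, a stationary error of order $\sqrt D$ thus tolerates a mixing time of order $D^{-1/2}$.

\subsection{Local Marginals}
With error $\delta$ per block, $D_y$ can be as large as $N\delta$, and bounds on the joint law are then uninformative. Suppose the blocks are the vertices of a graph, and that $P_i$ and $\wP_i$ change only block $i$ and read only that block and its neighbors. Suppose also that the update order is a concatenation of $J$ independent sets, as in a checkerboard scan.

For a set $S$ of blocks, let $S_k$ be the blocks within distance $Jk$ of $S$. Let $D(S)$ be the sum of $\E_\Pi\kappa_i$ over the learned blocks in $S$, and $\Delta_t(S)$ the total variation distance between the $S$-marginals of $\Pi$ and $\Pi\wP^t$.

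\begin{proposition}[Local finite-sweep error]
\label{prop:local}
For every $t\ge1$,
\begin{equation}
\Delta_t(S)\le\sum_{k=0}^{t-1}\beta_k\sqrt{D(S_{k+1})/2}+tD(S_t).
\label{eq:local}
\end{equation}
If the graph is a finite subgraph of $\mathbb Z^d$, $\beta_m\le1/2$, and $\E_\Pi\kappa_i\le\delta$ for all $i\le N$, then
\begin{equation}
\Delta_t(S)\le c(d,J,m,|S|)\,\min\{1,\sqrt\delta+\delta t^{d+1}\}.
\label{eq:grid}
\end{equation}
For all $d,t\ge1$ and $0<\delta\le1$, there is an example with $J=2$, $m=1$, and $|S|=1$ that attains~\eqref{eq:grid} up to a factor depending only on $d$.
\end{proposition}

Local marginals therefore remain accurate for $t\ll\delta^{-1/(d+1)}$, regardless of $N$, and this exponent is optimal.

\section{RELATED WORK}

\paragraph{Path-space bounds.}
Equation~\eqref{eq:old} follows by comparing whole trajectories and applying Pinsker's inequality. \citet{klv} use the same argument for learned Langevin and Glauber dynamics. \citet{llt} showed that Langevin sampling with an $L^2$-accurate score succeeds from a warm start for a limited time, although its stationary law can be wrong. \citet{cao} show that it can fail from natural initializations. \citet{gm} use restarts to repair chains whose transitions are corrupted on a set of small stationary mass.

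\paragraph{Beyond path-space bounds.}
The closest result is due to \citet{gmrr}. For stochastic differential equations with score error $\varepsilon$, they bound the error of a statistic by a first-order sensitivity term plus $\varepsilon^2T$. They also determine, up to constants and in sufficiently high dimension, how well annealed scores identify a target with a given Poincar\'e constant. The two-term form of~\eqref{eq:obs} is the Markov chain counterpart of their bound, and credit for that form is theirs. To our knowledge, the pointwise estimate~\eqref{eq:pointwise}, the maximum law, the exact minimax constant, and the local rate are new.

\paragraph{Perturbation and linear response.}
First-order expansions through the Poisson equation go back to \citet{schweitzer}, and \citet{sabi} use this equation to express stationary bias. Standard non-asymptotic bounds require uniform or Lyapunov-weighted control of the kernel error \citep{mitrophanov,rs}. \citet{dupuis} bound infinitesimal sensitivities by the square root of an autocorrelation time multiplied by an information rate, which anticipates the height of our plateau. \citet{lsz} obtain stationary bounds for approximate random-scan Gibbs samplers under entropy factorization. Their conditional error is uniform or averaged under the \emph{approximate} stationary law, and $D_y$ controls neither. Writing a perturbed density as a conditional path average is classical in statistical mechanics \citep{maes}, as is applying Jensen's inequality to exponential path averages \citep{jarzynski}. We use both ideas.

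\paragraph{Local error.}
\citet{lacker} bound the discretization bias of Langevin marginals independently of dimension, also using the growth of graph neighborhoods. Our lower bound for local marginals borrows the nucleation-and-growth mechanism from the study of metastability, where the exponent $d+1$ is familiar \citep{ds}.

\section{EXAMPLES}
\label{sec:examples}

\subsection{A Rare Trap}
\label{sec:trap}
We modify the four-state example of \citet{sabi} so that the learned update also pushes the chain into the rare state. For $0<\varepsilon<1/2$, consider the two-level sampler for
\[
\Pi(0,0):\Pi(0,1):\Pi(1,0):\Pi(1,1)=1:\varepsilon:\varepsilon^3:\varepsilon^2,
\]
with coordinates $(\theta,\vartheta)$. Their correlation is asymptotic to $\sqrt\varepsilon$, so the sampler belongs to both classes in~\eqref{eq:classes} for small $\varepsilon$. Fix $0<D'<D$ and set
\[
q(\theta=1\mid\vartheta=0)=1-e^{-D'},\qquad q(\theta=1\mid\vartheta=1)=1-\varepsilon.
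\]
As $\varepsilon\to0$, the conditional KL error at $\vartheta=0$ tends to $D'$. At $\vartheta=1$ it is at most $\log(1/\varepsilon)$ and has weight $O(\varepsilon)$. Hence $D_y\to D'$.

In the limit the chain starts at $(0,0)$, the conventional update copies $\theta$ into $\vartheta$, and $(1,1)$ is absorbing. For fixed $t$, therefore, $\Pi\wP^t(0,0)\to e^{-tD'}$ while $\Pi(0,0)\to1$. This gives
\begin{equation}
\Delta_t\to1-e^{-tD'},\qquad\liminf_{\varepsilon\to0}\KL(\Pi\,\|\,\Pi\wP^t)\ge tD'.
\label{eq:trap}
\end{equation}

\subsection{Biased Spins}
\label{sec:spins}
For $u,v\in\{-1,1\}$ and small $|\mu|$, let $R_\mu(u,v)=\{1+v(\lambda u+\mu)\}/2$. By Taylor expansion, the KL divergence between $R_0(u,\cdot)$ and $R_\mu(u,\cdot)$, in either order, is asymptotic to $\mu^2/\{2(1-\lambda^2)\}$ as $\mu\to0$. Take $\mu>0$ below.

\paragraph{Attaining the plateau.}
In the general class, take $P=R_0$ and $\wP=R_\mu$. In the two-level class, take $\Pi_0(\theta,\vartheta)=(1+\lambda\theta\vartheta)/4$ and $q(\theta\mid\vartheta)=R_\mu(\vartheta,\theta)$. In both cases $\beta_1=\lambda$. One approximate sweep maps the mean $x$ of the learned spin to $zx+\mu$, where $z=\lambda$ and $z=\lambda^2$, respectively. Choosing $\mu$ so that $D_y=D$ gives, as $D\to0$ and $t\to\infty$,
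\begin{equation}
\Delta_t\ge\frac{\mu(1-z^t)}{2(1-z)}
\sim\frac{\sqrt{2D(1-\lambda^2)}}{2(1-z)}=\sqrt{D\tau/2}.
\label{eq:spin}
\end{equation}

\paragraph{Indistinguishable targets.}
In the general class, let the exact kernel be $R_\mu$ or $R_{-\mu}$, and let $\wP=R_0$. Both exact kernels have $\beta_1=\lambda$. Their stationary laws $\Pi_\pm$ have means $\pm\mu/(1-\lambda)$, so they are at distance $\mu/(1-\lambda)$, and $D_y\sim\mu^2/\{2(1-\lambda^2)\}$. Let $\nu$ be uniform.

In the two-level class, let $\Pi_\pm=(1\pm\mu\theta)\Pi_0$, $q(\theta\mid\vartheta)=R_0(\vartheta,\theta)$, and $\nu=\Pi_0$. The two targets share the conditional of $\vartheta$ given $\theta$ and are at distance $\mu$. Their squared correlation is $\lambda^2(1-\mu^2)/(1-\lambda^2\mu^2)\le\lambda^2$. By the chain rule, $D_y$ is $\KL(\Pi_\pm\|\Pi_0)$ minus the divergence between the $\vartheta$-marginals, so $D_y\sim(1-\lambda^2)\mu^2/2$.

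In each class, the two models have the same implemented kernels and the same $\nu$, and $\nu\le K\Pi_\pm$ for any fixed $K>1$ once $\mu$ is small. By symmetry they have the same $D_y$. Choosing $\mu$ so that $D_y=D$ gives
\begin{equation}
\tfrac12\|\Pi_+-\Pi_-\|_{\TV}\sim\sqrt{D\tau/2}.
\label{eq:pair}
\end{equation}

\subsection{Growth on a Grid}
\label{sec:grid}
Place independent Bernoulli$(\varepsilon)$ variables on $\{-t,\ldots,t\}^d$ and learn all updates, using the checkerboard order. Then $\beta_1=0$. Let $q_i$ output 1 with probability $1-e^{-\delta/2}$ if all neighbors are 0, and with probability $1-\varepsilon$ otherwise. As in Section~\ref{sec:trap}, $\E_\Pi\kappa_i\to\delta/2$ as $\varepsilon\to0$.

The limiting chain starts from all zeros and has the following description. Mark each pair of a site and a sweep independently with probability $1-e^{-\delta/2}$. An updated site becomes 1 exactly when it is marked or has a neighbor equal to 1. A site that becomes 1 turns all its neighbors to 1 in the next half-sweep, and consequently stays 1. A mark in sweep $t-k$ within distance $k$ of the origin therefore forces the origin to be 1 after sweep $t$. Over $0\le k<t$ there are at least $c_dt^{d+1}$ such pairs, for some $c_d>0$. Hence
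\begin{equation}
\lim_{\varepsilon\to0}\Delta_t(\{0\})\ge1-\exp(-c_d\delta t^{d+1}/2).
\label{eq:growth}
\end{equation}

\section{DISCUSSION}
Posterior-averaged error can harm a sampler through a small persistent shift or through occasional entry into a trap. The first costs $\sqrt{D\tau/2}$ and the second costs $1-e^{-tD}$. When the exact sampler mixes, no combination of them is worse to leading order. In the worst case, several warm-started chains of length at most $t_*$ are therefore preferable to one much longer chain.

\paragraph{Limitations}
The bounds involve $D_y$, which is not directly observable, and require a warm start. The extremal examples are adversarial, and trained networks may behave much better. We have not optimized the remainder in Proposition~\ref{prop:max}. For numerical use \eqref{eq:tv} is preferable, and it is at most twice the leading term of~\eqref{eq:max}. The local bound gives no gain when a sampled global parameter neighbors every block.

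\paragraph{Future Directions}
It would be useful to know which checkable properties of a network exclude traps and so extend the plateau. Another question is the exact worst case when the contraction factor approaches one as $D$ decreases.

\appendix
\section{PROOFS AND SUPPLEMENTARY DERIVATIONS}
\label{app:proofs}

All expectations refer to the \emph{exact} sampler started at $X_0\sim\Pi$. Let $X_k$ be the state after sweep $k$, and $Y_k$ the state after the first $N$ updates of that sweep. Let $\F_k$ be generated by all states through sweep $k$, including intermediate ones. Every one of these states has law $\Pi$.

\subsection{Decomposition of the path likelihood ratio}

Let $r_i(u,\cdot)$ be a jointly measurable density of the absolutely continuous part of $\wP_i(u,\cdot)$ with respect to $P_i(u,\cdot)$. For $\Pi$-almost every $u$ we have $\kappa_i(u)<\infty$. Then $r_i>0$ almost surely under $P_i(u,\cdot)$, and, integrating against this measure,
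\[
\textstyle\int r_i\le1,\qquad-\int\log r_i=\kappa_i(u).
\]
Define $\varphi(r)=r-1$ for $0<r\le1$ and $\varphi(r)=\log r$ for $r\ge1$. Then
\[
\log r\le\varphi(r)\le r-1,\qquad\varphi(r)^2\le2(r-1-\log r).
\]
The last inequality follows from $-\log(1-z)\ge z+z^2/2$ for $0\le z<1$ and $e^z\ge1+z+z^2/2$ for $z\ge0$. Consequently $\int\varphi(r_i)\le0$ and $\int\varphi(r_i)^2\le2\kappa_i(u)$.

If update $i\le N$ of sweep $k$ moves from $u$ to $v$, set
\[
a_{k,i}=\varphi(r_i(u,v))-\int\varphi(r_i(u,v'))\,P_i(u,dv'),
\qquad b_{k,i}=a_{k,i}-\log r_i(u,v).
\]
Given the history before this update, $a_{k,i}$ has mean zero and variance at most $2\kappa_i(u)$, while $b_{k,i}$ is nonnegative with mean $\kappa_i(u)$. Put $a_k=\sum_ia_{k,i}$, $b_k=\sum_ib_{k,i}$, $A_n=\sum_{k\le n}a_k$, and $B_n=\sum_{k\le n}b_k$. Then $A_n$ is a martingale, $B_n$ is nondecreasing, and for $0\le n\le t$,
\begin{equation}
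\E(A_t-A_n)^2\le2(t-n)D,\qquad\E(B_t-B_n)\le(t-n)D.
\label{eq:moments}
\end{equation}

Since $\wP_i(u,dv)\ge r_i(u,v)P_i(u,dv)$, for any initial law $\nu=g\Pi$ and any $f\ge0$,
\begin{equation}
\nu\wP^tf\ge\E\big[g(X_0)f(X_t)e^{A_t-B_t}\big].
\label{eq:change}
\end{equation}
Suppose $g\le K$ and $0\le f\le1$. Using $e^z\ge1+z$, the right side is at least $\E[g(X_0)f(X_t)(1+A_t)]-KtD$. Apply the same bound to $1-f$ and use $\E[g(X_0)(1+A_t)]=1$. Together these give
\begin{equation}
\big|\nu\wP^tf-\E[g(X_0)f(X_t)(1+A_t)]\big|\le KtD.
\label{eq:expansion}
\end{equation}

To identify the linear term, define for $h\in L^2(\Pi)$
\[
\xi_k(h)=Ch(Y_k)-Ph(X_{k-1}).
\]
These are martingale differences, linear in $h$, with
\begin{equation}
\|\xi_k(h)\|^2=\|Ch\|^2-\|Ph\|^2\le\|h\|^2-\|Ph\|^2.
\label{eq:xi}
\end{equation}
In particular $\|\xi_k(h_t)\|^2=V_t(f)$. For $f\in L^2(\Pi)$, the Markov property, stationarity, and $\E[a_1\mid X_0]=0$ give
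\begin{equation}
\ell_t(f):=\E[f(X_t)A_t]=\sum_{k=1}^t\E\big[a_k\,CP^{t-k}\bar f(Y_k)\big]=\E[a_1\xi_1(h_t)].
\label{eq:linear}
\end{equation}
By Cauchy--Schwarz,
\begin{equation}
\ell_t(f)^2\le2DV_t(f).
\label{eq:cs}
\end{equation}

\subsection{Proof of Proposition~\ref{prop:tau}}
\begin{proof}
Let $\|\bar f\|\le1$ and $v_k=\|P^k\bar f\|^2$. By~\eqref{eq:xi} and the triangle inequality,
\[
\sqrt{V_t(f)}\le\sum_{k=0}^{t-1}\sqrt{v_k-v_{k+1}}.
\]
Cauchy--Schwarz gives $V_t(f)\le t$. Now let $\beta_m<z<1$, so that $v_{jm}\le z^{2j}$. Grouping the sum into runs of $m$ terms and applying Cauchy--Schwarz twice,
\[
V_t(f)\le m\Big(\sum_{j\ge0}\sqrt{v_{jm}-v_{(j+1)m}}\Big)^2
\le\frac m{1-z}\sum_{j\ge0}z^{-j}\big(v_{jm}-v_{(j+1)m}\big).
\]
The last sum equals $v_0+(1-z)\sum_{j\ge1}z^{-j}v_{jm}\le1+z$. Let $z\downarrow\beta_m$.

For a two-level sampler, $Q$ and $C$ are orthogonal projections. On centered functions, $\Gamma=CQC$ is self-adjoint with spectrum in $[0,\beta_1^2]$. We have $Ch_t=\sum_{k<t}\Gamma^kC\bar f$ and $V_t(f)=\langle Ch_t,(I-\Gamma)Ch_t\rangle$. The spectral theorem gives
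\[
V_t(f)\le\sup_{0\le z\le\beta_1^2}\frac{(1-z^t)^2}{1-z}\le\frac1{1-\beta_1^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:density}}
\begin{proof}
Set $\psi_t(X_t)=\E[A_t\mid X_t]$ and $\chi_t(X_t)=\E[B_t\mid X_t]$. By~\eqref{eq:change} with $g=1$ and the conditional Jensen inequality,
\[
\pi_t(X_t)\ge\E[e^{A_t-B_t}\mid X_t]\ge\exp\{\psi_t(X_t)-\chi_t(X_t)\}.
\]
We have $\chi_t\ge0$, $\Pi\chi_t\le tD$, $\psi_t\in L^2(\Pi)$, and $\Pi\psi_t=0$. By~\eqref{eq:cs}, $\|\psi_t\|^2=\ell_t(\psi_t)\le\sqrt{2D\tau_t}\,\|\psi_t\|$. This proves~\eqref{eq:pointwise}.

Since $\psi_t$ is centered, its negative part satisfies $\Pi\psi_t^-=\frac12\Pi|\psi_t|\le\sqrt{D\tau_t/2}$. A second use of Jensen's inequality gives
\[
1-\Delta_t=\Pi\min\{1,\pi_t\}\ge\Pi e^{-\chi_t-\psi_t^-}\ge\exp\Big(-tD-\sqrt{D\tau_t/2}\Big),
\]
which is~\eqref{eq:tv}. Equation~\eqref{eq:obs} follows from~\eqref{eq:expansion} with $g=1$ and~\eqref{eq:cs}.
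\end{proof}

\subsection{Proof of Proposition~\ref{prop:max}}
The idea is to replace the tangent bound $e^z\ge1+z$ by a tangent at a random point correlated with $A_t$. The resulting gain cancels the share of $B_t$ that produces the linear term.

\begin{proof}
Write $s=tD$, $\alpha=\sqrt{D\tau_t/2}$, and $\eta=D^{1/20}$. Proposition~\ref{prop:tau} gives $\tau_t\le3m$, so $\alpha\le2\sqrt{wD}$.

\emph{Step 1: Reduction.} By~\eqref{eq:tv}, $\Delta_t\le\alpha+1-e^{-s}$. This exceeds the maximum in~\eqref{eq:max} by $\min\{\alpha,1-e^{-s}\}$, which is within the allowed remainder in three cases:
\begin{itemize}
\item If $\eta>1/2$, then $1-e^{-s}\le2\eta(1-e^{-s})$.
\item If $t\le w$, then $1-e^{-s}\le wD\le w\eta\sqrt D$.
\item If $s\ge\eta^9$, then $\sqrt D=\eta^{10}\le\eta\min\{s,1\}\le2\eta(1-e^{-s})$, so $\alpha\le4\sqrt w\,\eta(1-e^{-s})$.
\end{itemize}
Assume from now on that $\eta\le1/2$, $n:=t-w\ge1$, and $s\le\eta^9$. Put $\mathcal R=w^2\eta(s+\sqrt D)$. All implied constants below are absolute. Since $s\le1-e^{-s}+s^2/2$ and $s\le2(1-e^{-s})$, it suffices to show for every event $E$ that
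\begin{equation}
\Pi(E)-\Pi\wP^t(E)\le\max\{\alpha,s\}+O(\mathcal R).
\label{eq:goal}
\end{equation}

\emph{Step 2: The tangent point.} Let $f=\mathbf1_E$, $p=\Pi(E)$, $\ell=\ell_w(f)$, and $V=V_w(f)$. Since $\beta_w\le D\le1/2$,
\[
\|h_t-h_w\|\le\tfrac12\sum_{k\ge w}\beta_k\le\tfrac w2\sum_{j\ge1}D^j\le wD.
\]
By~\eqref{eq:xi} and~\eqref{eq:linear}, this implies
\begin{equation}
|\ell_t(f)-\ell|\le wD,\qquad\sqrt V\le\sqrt{\tau_tp(1-p)}+wD.
\label{eq:truncate}
\end{equation}
Define
\[
\zeta=\frac{\ell}{V+\eta^2},\qquad
\sigma=\frac{\ell^2}{2D(V+\eta^2)},\qquad
G=\zeta\sum_{k=1}^n\xi_k(h_w).
\]
By~\eqref{eq:cs}, $0\le\sigma\le1$, and hence $\zeta^2\le2D/\eta^2$. Orthogonality of martingale differences gives
\[
\E G^2=n\zeta^2V\le2nD\sigma,\qquad\E[GA_n]=n\zeta\ell=2nD\sigma.
\]
The function $h_w$ takes values in an interval of length $w$, so $|\xi_k(h_w)|\le w$. Put $v=2sw^2/\eta^2\ge n\zeta^2w^2$. The Azuma--Hoeffding inequality gives $\Pr(|G|>z)\le2e^{-z^2/(2v)}$, and integrating gives $\E G^4\le16v^2$.

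Let $Z$ be $G$ clipped to $[-\eta,\eta]$. Since $|G-Z|\le G^2/(4\eta)$, we have $\|G-Z\|\le v/\eta$. Using $s\le\eta^9$,
\[
|\E[(G-Z)A_n]|\le2sw^2\eta^{-3}\sqrt{2s}=O(\mathcal R).
\]
Thus $Z$ is $\F_n$-measurable and satisfies
\begin{equation}
\E Z^2\le2nD\sigma\le2s,\qquad\E[ZA_n]\ge2nD\sigma-O(\mathcal R).
\label{eq:Z}
\end{equation}

\emph{Step 3: A pathwise inequality.} Taylor's theorem gives $(1+Z)\log(1+Z)-Z\le Z^2/\{2(1-\eta)\}\le(\frac12+\eta)Z^2$. The tangent to the exponential at $\log(1+Z)$ therefore gives
\[
e^{A_t-B_t}\ge(1+Z)\{1+A_t-B_t-\log(1+Z)\}\ge U-(1+\eta)B_t,
\]
where $U=1+(1+Z)A_t-(\frac12+\eta)Z^2$. Also $U\le1+2|A_t|\le2/\eta+\eta A_t^2$. Since the exponential is nonnegative,
\[
e^{A_t-B_t}\ge U-\min\{(1+\eta)B_t,\;2/\eta+\eta A_t^2\}.
\]
The minimum is at most $(1+\eta)\min\{B_n,2/\eta\}+2(B_t-B_n)+\eta A_t^2$. Hence
\begin{equation}
e^{A_t-B_t}\ge1+A_t+H+H',
\label{eq:pathwise}
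\end{equation}
where
\begin{align*}
H&=ZA_n-(\tfrac12+\eta)Z^2-(1+\eta)\min\{B_n,2/\eta\},\\
H'&=Z(A_t-A_n)-2(B_t-B_n)-\eta A_t^2.
\end{align*}

\emph{Step 4: Expectations.} By~\eqref{eq:moments} and~\eqref{eq:Z},
\begin{align*}
\E|H'|&\le2\sqrt{swD}+2wD+2\eta s=O(\mathcal R),\\
\E H&\ge2nD\sigma-(1+2\eta)nD\sigma-(1+\eta)nD-O(\mathcal R)\ge-s(1-\sigma)-O(\mathcal R).
\end{align*}
The variable $H$ is $\F_n$-measurable with $\|H\|=O(1/\eta)$. Therefore
\[
\big|\E[f(X_t)H]-p\,\E H\big|=\big|\E[H\,P^w\bar f(X_n)]\big|\le\beta_w\|H\|=O(D/\eta)=O(\mathcal R).
\]
Inserting~\eqref{eq:pathwise} into~\eqref{eq:change} with $g=1$ now gives
\[
\Pi(E)-\Pi\wP^t(E)\le|\ell_t(f)|+ps(1-\sigma)+O(\mathcal R).
\]
By the definition of $\sigma$, $|\ell|\le\sqrt{2D\sigma}\,(\sqrt V+\eta)$. With~\eqref{eq:truncate} and the arithmetic--geometric mean inequality,
\[
|\ell_t(f)|\le2\alpha\sqrt{\sigma p(1-p)}+O(\mathcal R)\le\alpha(\sigma p+1-p)+O(\mathcal R).
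\]
The weights $\sigma p+1-p$ on $\alpha$ and $p(1-\sigma)$ on $s$ are nonnegative and sum to one. This proves~\eqref{eq:goal}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:law}}
\begin{proof}
In either class, $\beta_m\le1/2$ for a fixed $m$, and $\tau_t\le\tau$ by Proposition~\ref{prop:tau}. Since $\tau\ge1$, the remainder in~\eqref{eq:max} is $o(1)$ times $\max\{\sqrt{D\tau/2},1-e^{-tD}\}$, uniformly in $t$ and over the class. This gives the upper bound.

Letting $D'\uparrow D$ in~\eqref{eq:trap} gives $\mathcal W(t,D)\ge1-e^{-tD}$ for every $t$ and $D$. Equation~\eqref{eq:spin} gives $\mathcal W(t,D)\ge(1-o(1))\sqrt{D\tau/2}$. The statement about KL follows from~\eqref{eq:pointwise} and~\eqref{eq:trap}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:warm}}
\begin{proof}
The left side of~\eqref{eq:forget} is nonincreasing in $t$, so take $t=2j$. Since $K\ge1$, we may assume $4jD<1$. Let $g=d\nu/d\Pi$, so that $|\bar g|\le K$, and let $0\le f\le1$. Apply~\eqref{eq:expansion} to $\nu$ and to $\Pi$. Because $\E[\bar g(X_0)(1+A_t)]=0$, we obtain
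\[
|\nu\wP^tf-\Pi\wP^tf|\le4KjD+\big|\E[\bar g(X_0)\bar f(X_t)(1+A_t)]\big|.
\]
Write $1+A_t=(1+A_j)+(A_t-A_j)$. Conditioning on $\F_j$ bounds the first contribution by
\[
K\,\|1+A_j\|\,\|P^j\bar f\|\le K\sqrt{1+2jD}\,\beta_j/2\le K\beta_j.
\]
In the second contribution, $\bar f(X_t)(A_t-A_j)$ depends only on the path from $X_j$ onward. We may thus replace $\bar g(X_0)$ by $\E[\bar g(X_0)\mid X_j]$. This is the adjoint of $P^j$ applied to $\bar g$, so its norm is at most $K\beta_j$. The second contribution is then at most $K\beta_j\sqrt{2jD}\le K\beta_j$, proving~\eqref{eq:forget}.

With $j=w$, the right side of~\eqref{eq:forget} is at most $6KwD=o(\sqrt D)$. For $t\le t_*$ we have $1-e^{-tD}\le\sqrt{D\tau/2}$. Propositions~\ref{prop:tau} and~\ref{prop:max} now give~\eqref{eq:plateau}.

For the converse, any such procedure has the same output law on the two targets $\Pi_\pm$ of Section~\ref{sec:spins}. Its error on one of them is at least half their distance, which is given by~\eqref{eq:pair}.
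\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}
\begin{proof}
Suppose a function $h$ depends only on the blocks in a set $U$. For $i\notin U$ we have $P_ih=\wP_ih=h$. For $i\in U$, both $P_ih$ and $\wP_ih$ depend only on $U$ and the neighbors of $i$. Applying the updates of one independent set thus enlarges $U$ by distance at most one, and a sweep enlarges it by distance at most $J$.

Let $0\le f\le1$ depend only on $S$. Every function that arises in computing $\wP^tf$ from right to left depends only on $S_t$. We may therefore replace $\wP_i$ by $P_i$ for all $i\notin S_t$ without changing $\wP^tf$. For this modified sampler, \eqref{eq:expansion} and~\eqref{eq:linear} give
\[
|\Pi\wP^tf-\Pi f|\le tD(S_t)+\sum_{k=0}^{t-1}\Big|\sum_{i\le N}\E\big[a_{1,i}\,P^k\bar f(X_1)\big]\Big|.
\]
Given the history through update $i$, the conditional mean of $P^k\bar f(X_1)$ is $P_{i+1}\cdots P_{N+M}P^k\bar f$ evaluated at the current state. This function depends only on $S_{k+1}$. If $i\notin S_{k+1}$, its value is determined before update $i$, so the term with index $i$ vanishes. The sum of the remaining $a_{1,i}$ has norm at most $\sqrt{2D(S_{k+1})}$, and $\|P^k\bar f\|\le\beta_k/2$. Cauchy--Schwarz gives~\eqref{eq:local}.

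On a subgraph of $\mathbb Z^d$, we have $D(S_k)\le\delta|S|(2Jk+1)^d$. Together with $\beta_k\le2^{-\lfloor k/m\rfloor}$, this gives~\eqref{eq:grid}.

For sharpness, \eqref{eq:growth} gives error at least a constant multiple of $\min\{1,\delta t^{d+1}\}$ when $\varepsilon$ is small. For the other term, take independent uniform spins and let each learned update have mean $\sqrt\delta/2$. Then $\kappa_i=-\frac12\log(1-\delta/4)\le\delta$ and $\Delta_t(\{0\})=\sqrt\delta/4$. The example with the larger error attains~\eqref{eq:grid} up to a factor depending only on $d$.
\end{proof}

\end{document}
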